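\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{A\ignorespaces}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\blk}{\mathsf{B}}
\newcommand{\PL}{P\L{}}
\newcommand{\aref}[1]{A\ref{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Fast convergence along ravines:\\ an exponential gap for perturbed \PL{} functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
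A continuum of minimizers rarely survives a perturbation. If $f$ satisfies the Polyak--\L{}ojasiewicz (\PL) condition and has non-isolated minima, then $F=f+\varepsilon g$ typically has a narrow, curved ravine in their place. Gradient descent with short steps needs on the order of $1/\varepsilon$ iterations to travel along it. We study this cost for methods that can only query $F$, when $\varepsilon$ is small, $g$, $\nabla g$ and $\nabla f$ are Lipschitz, and the initial point is near the minima of $f$.

If the Hessian of $f$ is uniformly continuous, we show that gradient descent with two step sizes brings $\|\nabla F\|$ below any fixed multiple of $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations. The constant depends on the modulus of continuity but not on the dimension, and no convexity is needed. With momentum, the cost grows as the square root of the condition number of $f$, provided the Hessian has a small enough Lipschitz constant. That bound is optimal for deterministic first-order methods.

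Without the assumption on the Hessian, the speed-up is impossible. For every $a<1$ there is a fixed condition number for which every deterministic first-order method needs $\Omega(\varepsilon^{-a})$ queries in high dimension. Thus the second-order regularity that turns \PL{} into the Morse--Bott property, when it holds uniformly, is worth an exponential factor in complexity.
\end{abstract}

\section{Introduction}

We consider problems of the form
\[
 \min_{x\in\R^n} F(x),\qquad F=f+\varepsilon g,
\]
where $f$ is well conditioned but has non-isolated minima, and $\varepsilon>0$ is small. Algorithms have access to $F$ only. They cannot evaluate $f$ and $g$ separately, and they know neither the set $\cS$ of minima of $f$ nor its dimension.

The case $\varepsilon=0$ is well understood. The Polyak--\L{}ojasiewicz (\PL) condition gives linear convergence of gradient descent~\cite{polyak}. For $\mathrm C^2$ functions, Rebjock and Boumal~\cite{rb} proved that \PL{} is locally equivalent to the error bound, to quadratic growth and to the Morse--Bott property. In particular, $\cS$ is then a manifold. They used this to obtain quadratic convergence of adaptive cubic regularization.

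That picture is fragile. A little regularization, or a slightly broken symmetry, tilts $\cS$ into a ravine with slope of order $\varepsilon$. Standard algorithms reach its floor quickly, where $\|\nabla F\|=O(\varepsilon)$. The minimizers of $F$ can still be a unit distance away. To cover that distance, gradient descent with short steps needs $\Omega(\varepsilon^{-1})$ iterations and cubic regularization needs $\Omega(\varepsilon^{-1/2})$ (Section~\ref{sec:descent}). We ask whether such a slowdown is inevitable.

Let $\cS$ be closed and non-empty, and let $\cU=\{x:\dist(x,\cS)<R\}$ with $R\in(0,\infty]$. Lipschitz bounds on gradients are only required along segments in $\cU$. The constants equal to $1$ below are normalizations.

\begin{assumption}\label{a:pl}
On $\cU$, the function $f$ is non-negative, vanishes exactly on $\cS$, and has a $1$-Lipschitz gradient. For some $\kappa\ge1$ and all $x\in\cU$,
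\[
 f(x)\le\tfrac{\kappa}{2}\|\nabla f(x)\|^2\qquad\text{and}\qquad \dist(x,\cS)\le\kappa\|\nabla f(x)\|.
\]
\end{assumption}

The first inequality is \PL{} with condition number $\kappa$. It implies the second if $R=\infty$, and in general after shrinking $R$; see~\cite{karimi} and~\cite[Prop.~2.2, Rem.~2.10]{rb}.

\begin{assumption}\label{a:g}
On $\cU$, the function $g$ is bounded below, $\|\nabla g\|\le1$, and $\nabla g$ is $1$-Lipschitz.
\end{assumption}

The answer to our question depends on a third assumption.

\begin{assumption}\label{a:hess}
The function $f$ is $\mathrm C^2$ on $\cU$, and $\|\nabla^2f(x)-\nabla^2f(y)\|\le\beta+\rho\|x-y\|$ for all $x,y\in\cU$.
\end{assumption}

The case $\beta=0$ is a Lipschitz Hessian. If $\nabla^2f$ is bounded and uniformly continuous, then \aref{a:hess} holds for every $\beta>0$, with $\rho$ determined by $\beta$ and the modulus of continuity.

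\subsection{Contributions}

Our main finding is this:
\begin{quote}\centering
\emph{With \aref{a:hess}, traveling along the ravine costs $O(\log(1/\varepsilon))$ gradients.\\ Without it, the cost can be $\varepsilon^{-a}$ for any $a<1$.}
\end{quote}
We start with the upper bound. The target is $\|\nabla F\|\le\varepsilon\eta$ with $\eta\le 1$, since $\|\nabla F\|\le\varepsilon$ holds on all of $\cS$. The quantity
\[
 b=1+\kappa\rho+1/R
\]
plays the role of the curvature of the ravine.

\begin{theorem}\label{th:upper}
There is a universal constant $c>0$ with the following property. Suppose \aref{a:pl}, \aref{a:g} and \aref{a:hess} hold. Let $\eta\in(0,1]$ and $x_0\in\cU$, and assume
\begin{equation}\label{eq:small}
 \beta\le\frac{c^3\eta}{\kappa^2},\qquad \varepsilon^{1/4}\le\frac{c^3}{\kappa^2b},\qquad \|\nabla f(x_0)\|\le\frac{c}{\kappa^2b}.
\end{equation}
Let $\Delta=g(x_0)-\inf_{\cU}g$. The algorithm of Section~\ref{sec:algo} returns $x$ with $F(x)\le F(x_0)$ and $\|\nabla F(x)\|\le\varepsilon\eta$ after
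\[
 O\Big(\sqrt\kappa\;\frac{1+b\Delta}{\eta^2}\,\log\frac1\varepsilon\Big)
\]
evaluations of $\nabla F$, where the implied constant is universal.

After a warm-up, the algorithm runs in cycles of $O(\sqrt\kappa\log(1/\varepsilon))$ evaluations. If in addition $\|\nabla F\|^2\ge2\sigma\varepsilon(F-\inf_\cU F)$ on $\{x\in\cU:F(x)\le F(x_0)\}$, then each cycle multiplies $F-\inf_\cU F$ by at most $1-c\sigma/b$.

With $\kappa$ in place of $\sqrt\kappa$, the same holds for plain gradient descent with a prescribed, eventually periodic schedule of the two step sizes $1$ and $c/(b\varepsilon)$.
\end{theorem}

The lower bounds hold even for the modest goal of halving the optimality gap of a function $F$ that is itself \PL{} on its initial sublevel set.

\begin{definition}\label{def:test}
A pair $(f,g)$ is a \emph{test instance} for $(\kappa,\varepsilon)$ if \aref{a:pl} and \aref{a:g} hold with $R=\infty$, and
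\[
 0\in\cS,\qquad g\ge0,\qquad F(0)=\tfrac\varepsilon2,\qquad \min F=0,\qquad \|\nabla F\|^2\ge\tfrac\varepsilon3F\ \text{ on }\{F\le\tfrac\varepsilon2\}.
\]
A method \emph{solves} it when it queries a point where $F\le\varepsilon/4$ or $\|\nabla F\|\le\varepsilon/4$.
\end{definition}

Gradient descent solves every test instance in $O(1/\varepsilon)$ iterations~\cite{polyak}. If $\nabla^2f$ is $\rho$-Lipschitz and $\varepsilon$ is small, then Theorem~\ref{th:upper} with $\eta=1/4$ meets both criteria with $O(\sqrt\kappa(1+\kappa\rho)\log(1/\varepsilon))$ queries. Without \aref{a:hess}, the exponent of gradient descent cannot be improved.

\begin{theorem}\label{th:lower}
For every $a\in(0,1)$ there exist $\kappa\ge1$ and $c_a>0$ such that the following holds for all $\varepsilon\le c_a$. For every deterministic first-order method, there is a test instance for $(\kappa,\varepsilon)$ that it does not solve within $c_a\varepsilon^{-a}$ queries. The same is true, with probability at least $1/2$, for every randomized method whose queries are confined to a ball of radius independent of the dimension.
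\end{theorem}

The hard instance and its dimension depend on $\varepsilon$, while its condition number $\kappa$ does not. Two simpler results complete the picture (see Table~\ref{tab}).
\begin{itemize}
\item Proposition~\ref{prop:log} shows that deterministic first-order methods need $\Omega(\sqrt\kappa\log(1/\varepsilon))$ queries even when $f$ is quadratic. Hence, for $\kappa\ge49$, $\beta=0$, $\rho=O(1/\kappa)$ and small $\varepsilon$, the deterministic complexity of test instances is $\Theta(\sqrt\kappa\log(1/\varepsilon))$.
\item Proposition~\ref{prop:descent} shows that going uphill is necessary. On a planar example, every method of any order whose steps are segments in the initial sublevel set needs $\Omega(\varepsilon^{-1/4})$ steps.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
Extra regularity & Method & Queries & Source\\\hline
none & gradient descent & $O(\varepsilon^{-1})$ & \cite{polyak}\\
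none & any deterministic first-order & $\Omega(\varepsilon^{-a})$, $\kappa=\kappa(a)$ & Thm.~\ref{th:lower}\\\hline
$\nabla^2F$ Lipschitz & accelerated, non-convex & $\tilde O(\varepsilon^{-3/4})$ & \cite{guilty}\\
$\nabla^2F$ Lipschitz & cubic Newton (uses Hessians) & $O(\varepsilon^{-1/2})$ & \cite{np}\\\hline
$\nabla^2f$ has a fixed modulus & gradient descent, two step sizes & $O(\log(1/\varepsilon))$ & Thm.~\ref{th:upper}\\
$f$ quadratic & any deterministic first-order & $\Omega(\log(1/\varepsilon))$ & Prop.~\ref{prop:log}\\\hline
\end{tabular}
\caption{Dimension-free cost of solving test instances as $\varepsilon\to0$, with other parameters fixed. The middle rows are general non-convex bounds applied with initial gap $\varepsilon/2$ and tolerance $\varepsilon/4$.}\label{tab}
\end{table}

\subsection{Ravines in applications}

Suppose $f\ge0$ is $\mathrm C^2$, has a compact zero set $\cS$, and satisfies any one of the four conditions of~\cite{rb} around $\cS$. Suppose $\nabla g$ is locally Lipschitz. After rescaling $f$ and $g$, all three assumptions hold for some $R$, with $\beta$ as small as we wish. Theorem~\ref{th:upper} then gives a cost of $O(\log(1/\varepsilon))$ for each fixed $\eta$, from all points near $\cS$. Coercivity of $g$ can replace compactness of $\cS$ (Remark~\ref{rem:local}).

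\paragraph{Weight decay.}
Let $f$ be an over-parameterized training loss and $g(x)=\frac12\|x\|^2$. Under a Morse--Bott assumption, gradient flow first interpolates the data, then drifts along $\cS$ for a time of order $1/\varepsilon$. Boursier, Pesme and Dragomir~\cite{bpd} propose this as an explanation of grokking. With exact gradients, occasional long steps reach approximate stationarity in this second phase in logarithmically many iterations.

\paragraph{Quadratic penalties.}
To minimize $g$ subject to $\Phi(x)=0$, take $f=\frac12\|\Phi\|^2$. Suppose $\Phi$ is $\mathrm C^3$, its zero set $\cS$ is compact, and $\dist(x,\cS)=O(\|\Phi(x)\|)$ near $\cS$. Redundant constraints are allowed. From a point near $\cS$, Theorem~\ref{th:upper} finds $x$ and $\lambda=\Phi(x)/\varepsilon$ such that
\[
 \|\nabla g(x)+\mathrm D\Phi(x)^\top\lambda\|\le\eta\qquad\text{and}\qquad\|\Phi(x)\|=O(\varepsilon).
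\]
It uses $O(\eta^{-2}\log(1/\varepsilon))$ gradients of a single penalty function, and solves no linear systems.

\subsection{Related work}

\paragraph{Historical note.}
Curved valleys have served as a benchmark since Rosenbrock~\cite{rosenbrock}. Gelfand and Tsetlin~\cite{gt} proposed to alternate descents to the floor with long moves along it. Our schedule of one long step and many short ones is not new. It is used to integrate stiff differential equations with a spectral gap~\cite{gk,ejl}, and finite-time error bounds are known in that setting~\cite{mg}.

\paragraph{Long steps in optimization.}
Oymak~\cite{oymak} and Kelner et al.~\cite{kelner} obtained a logarithmic dependence on the separation of scales with such schedules. They treat strongly convex functions whose scales are attached to fixed linear subspaces. The latter work also covers many scales, acceleration and lower bounds. Davis, Drusvyatskiy and Jiang~\cite{ddj} use the same mechanism on a curved ravine, and prove local, nearly linear convergence under fourth-order growth. These are the closest precedents for Theorem~\ref{th:upper}. What is new in that theorem is a guarantee along an entire curved ravine, with an arbitrary non-convex $g$, uniformly in $\varepsilon$ and in the dimension.

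\paragraph{Structure of \PL{} functions.}
We use the spectral gap from~\cite[Prop.~2.12]{rb}, and Lemma~\ref{lem:proj} is a quantitative form of the gradient alignment in~\cite[Lem.~2.14]{rb}. The global structure of smooth \PL{} functions is described in~\cite{bcr,sontag}. Momentum is known to accelerate locally under \PL{} and enough smoothness~\cite{kw}, and also under an aiming condition~\cite{hermant}. An accelerated rate in terms of the condition number of $F$ is still polynomial in $1/\varepsilon$.

\paragraph{Lower bounds.}
Gradient descent is optimal for \PL{} functions with a Lipschitz gradient~\cite{yfl}; see~\cite{mkt} for other exponents. Those results do not split the hard function into a well-conditioned $f$ and a small Lipschitz perturbation, as Theorem~\ref{th:lower} must. We use the standard chain and rotation technique~\cite{ny,ws,cdhs} and the regularization of Lasry and Lions~\cite{ll}. Kornowski and Shamir~\cite{ks} hide descent directions in Lipschitz functions for a related purpose. Proposition~\ref{prop:log} adapts the classical tridiagonal quadratic~\cite{nesterov}.

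\subsection{Notation}

In Sections~\ref{sec:floor} and~\ref{sec:upper}, \aref{a:pl}--\aref{a:hess} are in force. There, $O(t)$ denotes a number or vector of size at most $t$ times a universal constant that does not depend on $c$. We write
\[
 \omega(t)=\beta+\rho t,\qquad d(x)=\dist(x,\cS),\qquad G(x)=\|\nabla F(x)\|.
\]
For each $x\in\cU$ we fix a nearest point $\bar x\in\cS$ and set $H_x=\nabla^2f(\bar x)$. We let $Q_x$ be the orthogonal projector onto $\ker H_x$, and $P_x=I-Q_x$. The gradient has a part along the ravine and a part across it, with norms
\[
 G^\parallel(x)=\|Q_x\nabla F(x)\|\qquad\text{and}\qquad G^\perp(x)=\|P_x\nabla F(x)\|.
\]
For vectors, inequalities, $|u|$ and $u_+=\max(u,0)$ are entrywise.

\section{The floor of the ravine}\label{sec:floor}

At a minimizer of a $\mathrm C^2$ function that is \PL{} with constant $1/\kappa$, all non-zero eigenvalues of the Hessian are at least $1/\kappa$~\cite[Prop.~2.12]{rb}. Together with \aref{a:pl} and \aref{a:g}, this gives, for all $x\in\cU$,
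\begin{equation}\label{eq:gap}
 \operatorname{spec}H_x\subseteq\{0\}\cup[1/\kappa,1]\qquad\text{and}\qquad d(x)\le\kappa\,(G(x)+\varepsilon).
\end{equation}

\begin{lemma}\label{lem:proj}
For all $x,y\in\cU$,
\[
 \|Q_x\nabla f(x)\|\le\omega(d(x))\,d(x)\qquad\text{and}\qquad\|Q_x-Q_y\|\le2\kappa\,\omega\big(2d(x)+2\|x-y\|\big).
\]
\end{lemma}
\begin{proof}
We have $\|\nabla f(x)-H_x(x-\bar x)\|\le\omega(d(x))d(x)$ and $Q_xH_x=0$, which gives the first claim. Next, $P_yQ_x=H_y^\dagger(H_y-H_x)Q_x$ has norm at most $\kappa\|H_x-H_y\|$, and so does $Q_yP_x$ by symmetry. Conclude with $Q_x-Q_y=P_yQ_x-Q_yP_x$ and $\|\bar x-\bar y\|\le2\|y-\bar x\|$.
\end{proof}

We call $\{x\in\cU:G(x)\le5\varepsilon\}$ the \emph{floor}. Between two points of the floor, $F$ obeys two inequalities in which its smoothness constant is replaced by $O(b\varepsilon)$, up to a term in $\beta$. This holds even though the segment between the points may climb far above the floor.

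\begin{proposition}\label{prop:floor}
Suppose $12\kappa\varepsilon<R$. Let $x,y$ be on the floor, with $t=\|x-y\|<R/3$. Then
\begin{align}
 \|Q_y(\nabla F(y)-\nabla F(x))\|&=O\big(\varepsilon(bt+\kappa\beta)\big),\label{eq:tangent}\\
 F(y)&\le F(x)+\ip{\nabla F(y)}{y-x}+O\big(\varepsilon(bt+\kappa\beta)\,t\big).\label{eq:value}
\end{align}
\end{proposition}
\begin{proof}
Let $D=6\kappa\varepsilon$ and $H=H_y$. By~\eqref{eq:gap}, $d(x)$ and $d(y)$ are at most $D$. All segments below lie in a ball around $\bar y$ of radius less than $R$, hence in $\cU$. The term $\varepsilon g$ contributes at most $\varepsilon t$ to~\eqref{eq:tangent} and $\varepsilon t^2/2$ to~\eqref{eq:value}. Since $D\omega(t)\le6\varepsilon(bt+\kappa\beta)$, it is enough to prove the two claims for $f$, with errors $O(D\omega(t))$ and $O(D\omega(t)t)$.

Suppose $t\le D$. On $[x,y]$, the Hessian of $f$ is within $\omega(2D)$ of $H$. Both claims follow from $Q_yH=0$, $H\succeq0$ and $\omega(2D)t\le2D\omega(t)$.

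Suppose $t>D$. The points $x,\bar x,y$ lie in the closed ball of radius $3t$ around $\bar y$, where the Hessian is within $3\omega(t)$ of $H$. Let $u=x-\bar x$ and $w=y-\bar y$. Taylor expansions at $\bar x$ and $\bar y$ give
\begin{align*}
 \nabla f(x)&=Hu+O(D\omega(t)),& f(x)&=\tfrac12\ip u{Hu}+O(D^2\omega(t)),\\
 \nabla f(y)&=Hw+O(D\omega(t)),& f(y)&=\tfrac12\ip w{Hw}+O(D^2\omega(t)).
\end{align*}
The first claim follows from $Q_yH=0$. As $\nabla f$ vanishes at both $\bar x$ and $\bar y$, we also have $H(\bar y-\bar x)=O(\omega(t)t)$. Writing $y-x=(w-u)+(\bar y-\bar x)$, we get
\[
 f(y)-f(x)-\ip{\nabla f(y)}{y-x}=-\tfrac12\ip{w-u}{H(w-u)}+O(D\omega(t)t).
\]
The second claim follows from $H\succeq0$.
\end{proof}

\section{Long steps along the ravine}\label{sec:upper}

In this section we prove Theorem~\ref{th:upper}. We assume~\eqref{eq:small} throughout, and we decrease the universal constant $c$ finitely many times.

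\subsection{The algorithm}\label{sec:algo}

A \emph{block} is a map $x\mapsto\blk(x)$ made of short steps. There are two versions, and both start from $u_0=x$.
\begin{itemize}
\item \emph{Plain.} Let $k=\lceil2\kappa\rceil$, $u_{i+1}=u_i-\nabla F(u_i)$ and $\blk(x)=u_k$.
\item \emph{Momentum.} Let $k=\lceil5\sqrt\kappa\rceil$, $u_{-1}=x$, $u_{i+1}=2u_i-u_{i-1}-\nabla F(u_i)$ and $\blk(x)=\frac1k\sum_{i=0}^{k-1}u_i$.
\end{itemize}
Set $\tau=c/b$ and $m=\lceil2\log_2(1/\varepsilon)\rceil$. The \emph{warm-up} applies $2m+\lceil\log_2(1/\eta)\rceil$ blocks to $x_0$ and produces $x_1$. Then, for $j=1,2,\dots$, the algorithm returns $x_j$ if $G(x_j)\le\varepsilon\eta$. Otherwise it performs the \emph{cycle}
\[
 x_{j+1}=\blk^{2m}\Big(x_j-\frac\tau\varepsilon\nabla F(x_j)\Big).
\]
We will use that $2^{-m}\le\varepsilon^2$ and $m\varepsilon^{1/4}=O(1)$.

\subsection{Short steps align the gradient}

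A block acts almost as it would on a quadratic with Hessian $H_x$. The discrepancy is governed by
\[
 \theta(x)=\kappa\beta+\kappa b\,(G(x)+\varepsilon).
\]
By~\eqref{eq:gap}, $\kappa\omega(d(x))\le\theta(x)$.

\begin{lemma}\label{lem:block}
There are universal constants $\theta_0\in(0,1)$ and $C\ge1$ as follows. If $x\in\cU$ and $\theta=\theta(x)\le\theta_0$, then the block started at $x$ stays in $\cU$. Moreover, with $G=G(x)$ and $x'=\blk(x)$,
\begin{enumerate}
\item[(a)] $\|x'-x\|\le C\kappa G$;
\item[(b)] $G^\perp(x')\le\frac14G^\perp(x)+C\theta G$ and $G^\parallel(x')\ge G^\parallel(x)-C\theta G$;
\item[(c)] $G(x')\le(1+C\theta)G$ and $G(x')\le\frac12G+2\varepsilon$;
\item[(d)] $F(x')\le F(x)$ if $\kappa\theta\le\theta_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $H=H_x$. Consider the closed ball around $\bar x$ of radius $r=73\kappa(G+\varepsilon)$. It lies in $\cU$ because $r\le73\theta/b$, and it contains all points within $72\kappa G$ of $x$. For $u,u'$ in this ball,
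\begin{equation}\label{eq:lin}
 \|\nabla F(u')-\nabla F(u)-H(u'-u)\|\le\delta\|u'-u\|,\qquad\delta=\omega(r)+\varepsilon=O(\theta/\kappa).
\end{equation}
Write $p_i=\nabla F(u_i)$ and $e_i=p_{i+1}-p_i-H(u_{i+1}-u_i)$. The plain block satisfies $p_{i+1}=(I-H)p_i+e_i$. The momentum block satisfies $u_{i+1}-u_i=-\sum_{j\le i}p_j$, so that $p_{i+1}=p_i-H\sum_{j\le i}p_j+e_i$. In both cases, superposition gives
\[
 p_i=V_i(H)p_0+\sum_{j<i}V_{i-1-j}(H)e_j,
\]
where, respectively,
\[
 V_i(\lambda)=(1-\lambda)^i\qquad\text{or}\qquad V_i(\lambda)=\frac{\cos((i+\frac12)\phi)}{\cos(\phi/2)}\quad\text{with }\lambda=2-2\cos\phi.
\]
For $\lambda\in[0,1]$ we have $\phi\in[0,\pi/3]$, so $|V_i(\lambda)|\le2/\sqrt3$.

Suppose that $\|p_j\|\le2G$ for all $j<i$, where $i\le k$. Then the path $u_0,\dots,u_i$ has length at most $2kG$ (plain) or $2k^2G$ (momentum). Both are at most $72\kappa G$. Thus~\eqref{eq:lin} applies, $\sum_{j<i}\|e_j\|\le72\kappa\delta G$, and
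\begin{equation}\label{eq:pi}
 p_i=V_i(H)p_0+O(\theta G).
\end{equation}
For small $\theta_0$ this yields $\|p_i\|\le2G$. By induction, \eqref{eq:pi} holds throughout the block, and (a) follows.

Let $\pi=V_k$ for the plain block. For the momentum block, let
\[
 \pi(\lambda)=\frac1k\sum_{i<k}V_i(\lambda)=\frac{\sin k\phi}{k\sin\phi}.
\]
Then $\pi(0)=1$ and $|\pi|\le1/4$ on $[1/\kappa,1]$; in the second case, use $\sin\phi\ge\sqrt{3\lambda}/2$. For the momentum block, \eqref{eq:lin} shows that $\nabla F(x')$ differs from the average of $p_0,\dots,p_{k-1}$ by $O(\delta\kappa G)$. So in both cases
\begin{equation}\label{eq:filter}
 \nabla F(x')=\pi(H)p_0+O(\theta G).
\end{equation}
Lemma~\ref{lem:proj} gives $\|Q_{x'}-Q_x\|=O(\theta)$. With~\eqref{eq:gap} and~\eqref{eq:filter}, this proves (b) and the first part of (c). Lemma~\ref{lem:proj} also gives $G^\parallel(x)\le\varepsilon+\theta(G+\varepsilon)$. Hence $G(x')\le\frac14G+G^\parallel(x)+O(\theta G)\le\frac12G+2\varepsilon$.

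For (d), write $x'-x=-\sum_jw_jp_j$. The weights $w_j$ are non-negative, and their sum is $k$ (plain) or $(k^2-1)/6$ (momentum). This sum is at least $1$ and is $O(\kappa)$. With $W=\sum_jw_jV_j$, \eqref{eq:pi} gives $x'-x=-W(H)p_0+O(\kappa\theta G)$. The exactly quadratic case shows that $\pi(\lambda)=1-\lambda W(\lambda)$. Therefore $(1+\pi)W\ge9/16$ on the spectrum of $H$. By~\eqref{eq:lin} and~\eqref{eq:filter},
\[
 F(x')-F(x)=\tfrac12\ip{p_0+\nabla F(x')}{x'-x}+O(\delta\|x'-x\|^2)\le-\tfrac9{32}G^2+O(\kappa\theta G^2).\qedhere
\]
\end{proof}

On the floor, $\theta$ is at most $\theta_*=\kappa\beta+6\kappa b\varepsilon$. We set $\xi=4C\theta_*$. By~\eqref{eq:small},
\begin{equation}\label{eq:theta}
 \kappa\theta_*\le6c^3(\eta+\sqrt\varepsilon)\qquad\text{and}\qquad24\varepsilon\le\xi\le\tfrac12.
\end{equation}

\begin{lemma}\label{lem:align}
Let $y_0\in\cU$ with $\theta(y_0)\le\theta_0/5$, and let $y_{i+1}=\blk(y_i)$. Then
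\begin{equation}\label{eq:decay}
 G(y_i)\le2^{-i}G(y_0)+4\varepsilon\qquad\text{and}\qquad\theta(y_i)\le5\theta(y_0).
\end{equation}
If $y_i$ is on the floor, then so is $y_{i+j}$ for all $j\ge0$, and
\begin{equation}\label{eq:cone}
 G^\perp(y_{i+j})\le\xi G^\parallel(y_{i+j})+2^{-j}G(y_i).
\end{equation}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:block}(c) gives~\eqref{eq:decay} by induction, and shows that the floor is invariant. Let $E=G^\perp-\xi G^\parallel$. For $x$ on the floor, Lemma~\ref{lem:block}(b) and $2C\theta_*=\xi/2$ give
\[
 E(\blk(x))\le\tfrac14G^\perp(x)-\xi G^\parallel(x)+\tfrac\xi2\big(G^\perp(x)+G^\parallel(x)\big)\le\tfrac12E(x).
\]
Iterate, and use $E\le G$.
\end{proof}

\subsection{One cycle}

We call $x$ \emph{settled} if it is on the floor and $G^\perp(x)\le2\xi G(x)$. From a settled point, a cycle gains as much as a gradient step would on a function with smoothness constant $\varepsilon/\tau$. All errors below are relative to $G(x)$. This is why the length of a cycle does not depend on $\eta$.

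\begin{proposition}\label{prop:cycle}
Let $x$ be settled with $G(x)>\varepsilon\eta$, and let $x^+$ be the result of one cycle from $x$. Then $x^+$ is settled and
\[
 F(x^+)\le F(x)-\frac{\tau}{2\varepsilon}G(x)^2.
\]
\end{proposition}
\begin{proof}
Write $G=G(x)=\varepsilon v$, so that $\eta<v\le5$. Let $y_0=x-\frac\tau\varepsilon\nabla F(x)$ and $y_{i+1}=\blk(y_i)$, so that $x^+=y_{2m}$. The long step has length $s=\tau v\le5c/b$. For small $c$, the ball of radius $d(x)+2s$ around $\bar x$ lies in $\cU$.

\emph{The long step lands close to the floor.} We have $\|H_x(y_0-x)\|\le\frac\tau\varepsilon G^\perp(x)\le2\xi s$. Therefore
\[
 G(y_0)\le G+2\xi s+\omega(d(x)+s)\,s+\varepsilon s.
\]
Multiply by $\kappa$. Here $\kappa G=(\kappa b\varepsilon/c)s\le c^2\sqrt\varepsilon\,s$ and $\kappa\rho s\le cv$. The terms $\kappa\xi$, $\kappa\omega(d(x))$ and $\kappa\varepsilon$ are all $O(\kappa\theta_*)$. By~\eqref{eq:theta},
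\begin{equation}\label{eq:land}
 \kappa G(y_0)\le2c\,(v+\sqrt\varepsilon)\,s.
\end{equation}
In particular $G(y_0)\le1$ and $\theta(y_0)=O(c^2)$, so Lemma~\ref{lem:align} applies.

\emph{The short steps undo little of the long one.} We claim that
\begin{equation}\label{eq:path}
 \sum_{i<2m}\|y_{i+1}-y_i\|\le C\kappa\sum_{i<2m}G(y_i)=O(cs).
\end{equation}
Suppose first that $v\ge\sqrt\varepsilon$. By~\eqref{eq:decay}, $\kappa\sum_{i<2m}G(y_i)\le2\kappa G(y_0)+8m\kappa\varepsilon$. The first term is $O(cs)$ by~\eqref{eq:land}. For the second, $s\ge c\sqrt\varepsilon/b$ and~\eqref{eq:small} give $m\kappa\varepsilon/s\le c^2m\varepsilon^{1/4}=O(c^2)$.

Suppose now that $v<\sqrt\varepsilon$. Then~\eqref{eq:land} gives $\kappa G(y_0)\le4c\sqrt\varepsilon\,s\le\varepsilon$, so all the $y_i$ are on the floor. Since $\eta<\sqrt\varepsilon$, we have $\theta_*\le12c^3\sqrt\varepsilon$, and hence $(1+C\theta_*)^{2m}\le2$. By Lemma~\ref{lem:block}(c), $\kappa\sum_{i<2m}G(y_i)\le16cm\sqrt\varepsilon\,s=O(cs)$. This proves~\eqref{eq:path}.

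It follows that $\|y_i-x\|\le2s$ for $i\le2m$, and that
\begin{equation}\label{eq:move}
 x^+-x=-\tfrac\tau\varepsilon\nabla F(x)+O(cs).
\end{equation}

\emph{The gradient barely changes.} By~\eqref{eq:decay}, $y_m$ is on the floor, hence so is $x^+$. Since $\nabla F$ is $2$-Lipschitz, $G(y_m)\le G+4s\le5s$. Thus $2^{-m}G(y_m)\le5\varepsilon\tau G\le\xi G/4$, and~\eqref{eq:cone} gives
\begin{equation}\label{eq:perp}
 G^\perp(x^+)\le\xi G^\parallel(x^+)+\xi G/4.
\end{equation}
Apply Proposition~\ref{prop:floor} to $x$ and $x^+$. With $t\le2s$, its error scale is
\[
 \varepsilon(bt+\kappa\beta)\le\varepsilon(2cv+c^3\eta)=O(cG).
\]
So $Q_{x^+}(\nabla F(x^+)-\nabla F(x))=O(cG)$ by~\eqref{eq:tangent}. In particular $G^\parallel(x^+)\le2G$, and then $G^\perp(x^+)=O(cG)$ by~\eqref{eq:perp}. Lemma~\ref{lem:proj} gives $\|Q_{x^+}-Q_x\|=O(\theta_*+bs)=O(c)$. As $x$ is settled, this yields $P_{x^+}\nabla F(x)=O(cG)$. Adding the components, we obtain
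\begin{equation}\label{eq:same}
 \nabla F(x^+)=\nabla F(x)+O(cG).
\end{equation}
Hence $G(x^+)\ge G/2$, and~\eqref{eq:perp} shows that $x^+$ is settled. Finally, \eqref{eq:value}, \eqref{eq:move} and~\eqref{eq:same} give $F(x^+)\le F(x)-Gs+O(cGs)\le F(x)-Gs/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
By~\eqref{eq:small}, $\kappa\theta(x_0)=O(c)$ and $G(x_0)\le1$. Lemmas~\ref{lem:align} and~\ref{lem:block}(d) show that no block of the warm-up increases $F$.

The point $y=\blk^m(x_0)$ is on the floor, so $f(y)\le18\kappa\varepsilon^2$. Also, $\|y-x_0\|\le C\kappa(2G(x_0)+4m\varepsilon)=O(c/b)$. Therefore
\begin{equation}\label{eq:start}
 F(x_1)\le F(y)\le\varepsilon\,(g(x_0)+1/b).
\end{equation}
By~\eqref{eq:cone}, $G^\perp(x_1)\le\xi G(x_1)+5\varepsilon^3\eta$. So either the algorithm returns $x_1$, or $x_1$ is settled.

By induction, Proposition~\ref{prop:cycle} applies to every cycle. Each one lowers $F$ by at least $\tau\varepsilon\eta^2/2$. Since $F\ge\varepsilon\inf_\cU g$ on $\cU$, there are at most $2(1+b\Delta)/(c\eta^2)$ cycles. A cycle costs $O(km)$ gradients and the warm-up costs $O(k(m+\log(1/\eta)))$. This gives the stated count for both kinds of block. Under the additional assumption, Proposition~\ref{prop:cycle} shows that a cycle from $x_j$ lowers $F$ by at least $\tau\sigma(F(x_j)-\inf_\cU F)$.
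\end{proof}

\begin{remark}[Unbounded sets of minima]\label{rem:local}
By~\eqref{eq:start} and $f\ge0$, every point used in the proof lies within $O(c/b)$ of both $\cS$ and $\{g\le g(x_0)+1\}$. The assumptions are needed only there. That region is bounded if $g$ is coercive.
\end{remark}

\section{Lower bounds}\label{sec:lower}

A first-order method chooses each query from the values and gradients of $F$ at the previous ones. Both of our hard families use the perturbation
\[
 \psi(z)=\tfrac12(1-z)_+^2\ \text{ for }z\ge0,\qquad\psi(z)=\tfrac12-z\ \text{ for }z<0.
\]
It satisfies \aref{a:g}. With $\alpha=-\psi'(z)\in[0,1]$, we have $\psi(z)=\alpha^2/2$ whenever $\psi(z)\le1/2$.

\subsection{Chains}

We recall the standard reduction~\cite{ny,ws,cdhs}. For $F\colon\R^T\times\R\to\R$ and $V\in\R^{n\times T}$ with orthonormal columns $v_1,\dots,v_T$, let $F_V(w,z)=F(V^\top w,z)$. Applied to $f$ and $g$, this operation maps test instances to test instances.

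\begin{lemma}\label{lem:chain}
Let $F$ be $\mathrm C^1$.
\begin{enumerate}
\item[(a)] Suppose that, for $0\le i<T$, if $x_j=0$ for all $j>i$ then $\partial_{x_j}F(x,z)=0$ for all $j>i+1$. Then for every deterministic method there is $V$ such that the first $T$ queries $(w,z)$ to $F_V$ satisfy $\ip{v_T}w=0$.
\item[(b)] Let $\zeta>0$ and $O_i=\{x:|x_j|<\zeta\text{ for all }j>i\}$. Suppose that, for $0\le i<T$, the restriction of $F$ to $O_i\times\R$ depends only on $x_1,\dots,x_{i+1},z$. Then for every randomized method with queries in a fixed ball there is $V$ such that, with probability at least $1/2$, the first $T$ queries satisfy $|\ip{v_T}w|<\zeta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take $n=2T$. Once the $k$th query $(w_k,z_k)$ is known, choose $v_k$ orthogonal to $v_1,\dots,v_{k-1}$ and $w_1,\dots,w_k$. Then $\ip{v_j}{w_k}=0$ for all $j\ge k$. So the $k$th answer depends only on $v_1,\dots,v_k$, and the construction is consistent.

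(b) Draw $V$ uniformly. Consider an auxiliary run in which the $k$th query is answered using $F(\ip{v_1}w,\dots,\ip{v_k}w,0,\dots,0,z)$. Given the random seed, $w_k$ is a function of $v_1,\dots,v_{k-1}$. If $\|w_k\|\le r$, then $\mathbb E\ip{v_j}{w_k}^2\le r^2/(n-T)$ for $j\ge k$. For large $n$, Markov's inequality shows that $V^\top w_k\in O_{k-1}$ for all $k\le T$ with probability at least $1/2$. On that event the auxiliary run agrees with the true one. Finally, fix $V$ by averaging.
\end{proof}

\subsection{A Lipschitz gradient is not enough}

We now prove Theorem~\ref{th:lower}. Fix $a\in(0,1)$ and an integer $T\ge2$. In this subsection, a \emph{constant} may depend on $a$ but never on $T$.

The floor will be the graph of a function $\Psi$ on $\R^T$, and $g$ will reward height. We need $\Psi$ to be Lipschitz, to have slope bounded below, and to reveal its coordinates one at a time. These demands compete. A path of $T$ orthogonal unit segments gains height of order $T$ over a distance $\sqrt T$, which a Lipschitz function cannot do. We resolve this by giving the segments lengths that vary like the marks on a ruler.

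\paragraph{The path.}
For $1\le j<T$, let $\ell_j=2^{\nu(j)/a}$, where $2^{\nu(j)}$ is the largest power of two dividing $j$. Let $\ell_T=\infty$, $t_0=0$ and $t_j=\ell_1+\dots+\ell_j$. Define the $1$-Lipschitz curve $\gamma^0\colon\R\to\R^T$ by
\[
 \gamma^0_j(t)=\min\{(t-t_{j-1})_+,\ \ell_j\}.
\]
Let $A=1+(1-2^{1-1/a})^{-1}>2$.

\begin{lemma}\label{lem:ruler}
For $0\le i<T$ and $t\ge t_i$ we have $t-t_i\le A\max_{j>i}\gamma_j^0(t)$. Moreover, $t_{T-1}\le AT^{1/a}$.
\end{lemma}
\begin{proof}
Let $I$ be an interval of indices below $T$, and let $\nu$ be the largest value of $\nu(j)$ on $I$. Then $I$ lies strictly between two consecutive multiples of $2^{\nu+1}$. So it contains at most $2^{\nu-l}$ indices with $\nu(j)=l$, and
\[
 \sum_{j\in I}\ell_j\le\sum_{l=0}^\nu2^{\nu-l}2^{l/a}\le(A-1)\max_{j\in I}\ell_j.
\]
This gives the second claim. For the first, $t-t_i=\sum_{j>i}\gamma^0_j(t)$, and the non-zero terms are the $\ell_j$ over an interval followed by at most one more term.
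\end{proof}

\paragraph{Smoothing without leaks.}
We must smooth at all scales, with constants independent of $T$, without revealing unvisited coordinates. To this end we smooth functions that are even in each coordinate, then insert a dead zone. Let
\[
 \zeta=\frac1{24A\sqrt T},\qquad x^\oplus=(x-\zeta\mathbf 1)_+,\qquad x^\ominus=(-x-\zeta\mathbf 1)_+,
\]
and define $O_i$ as in Lemma~\ref{lem:chain}. Part (a) below is due to Lasry and Lions~\cite{ll}.

\begin{lemma}\label{lem:smooth}
\begin{enumerate}
\item[(a)] Suppose $\varphi-k\|\cdot\|^2$ is finite and concave, with $k>0$. Then $\varphi^\sharp(w)=\max_{w'}\{\varphi(w')-2k\|w'-w\|^2\}$ has a $4k$-Lipschitz gradient.
\item[(b)] Suppose $\Phi(u,v,z)$ has an $L$-Lipschitz gradient and is even in each $u_j$ and each $v_j$. Then $(x,z)\mapsto\Phi(x^\oplus,x^\ominus,z)$ has the $2L$-Lipschitz gradient $(\nabla_u\Phi-\nabla_v\Phi,\ \partial_z\Phi)(x^\oplus,x^\ominus,z)$.
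\end{enumerate}
\end{lemma}
\begin{proof}
(a) The function $\varphi^\sharp+2k\|\cdot\|^2$ is a maximum of affine functions, so it is convex. The function $\varphi^\sharp(w)-2k\|w\|^2$ is the maximum over $w'$ of $\varphi(w')-k\|w'\|^2-k\|w'-2w\|^2$, which is jointly concave. So it is concave. These two properties give the claim.

(b) By evenness, $\partial_{u_j}\Phi=0$ where $u_j=0$, and likewise for $v_j$. So the chain rule gives the formula off the hyperplanes $x_j=\pm\zeta$. A locally Lipschitz function whose gradient agrees almost everywhere with a continuous map is $\mathrm C^1$, with that map as its gradient.
\end{proof}

\paragraph{The height function.}
We first build a function $h$ that measures progress along the path and reveals nothing. We then add a pull toward a point slightly further along the path.

\begin{proposition}\label{prop:height}
There is $\Psi\colon\R^T\to\R$, whose gradient is Lipschitz with a constant independent of $T$, such that
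\begin{enumerate}
\item[(a)] $\frac12\le\|\nabla\Psi\|\le2A$ everywhere, $\Psi(0)\ge0$ and $\sup\Psi=\infty$;
\item[(b)] for $0\le i<T$, on $O_i$ we have $\Psi\le t_i+2$ and $\Psi$ depends only on $x_1,\dots,x_{i+1}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Define
\begin{equation}\label{eq:h0}
 h^0(u)=\sup_{t\ge0}\big\{t-A\,\|(\gamma^0(t)-|u|)_+\|\big\}.
\end{equation}
This function is non-negative and $A$-Lipschitz. It is even in each $u_j$ and non-decreasing in each $|u_j|$. By Lemma~\ref{lem:ruler}, $h^0(u)\le t_i$ if $u_j=0$ for all $j>i$. In particular $h^0(0)=0$ and $h^0$ is finite.

Let $k=2A^2$, $\varphi(u)=\min_{u'}\{h^0(u')+k\|u-u'\|^2\}$ and $\hat h=\varphi^\sharp$. Then $\hat h$ is $A$-Lipschitz and even in each coordinate, and $|\hat h-h^0|\le A^2/(4k)\le1/6$. Its gradient is $4k$-Lipschitz by Lemma~\ref{lem:smooth}(a).

Both envelopes preserve monotonicity in $|u_j|$. Indeed, for $u_j\ge0$, evenness lets us restrict to competitors with $u'_j\ge0$. In the maximum, if $u_j$ is raised by $t$, raise $u_j'$ by $t$. In the minimum, if $u_j$ is lowered by $t\le u_j$, replace $u_j'$ by $(u_j'-t)_+$.

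Set $h(x)=\hat h(x^\oplus)$. By Lemma~\ref{lem:smooth}(b), $\nabla h(x)=\nabla\hat h(x^\oplus)$. This vector is non-negative and Lipschitz in $x$.

Next, let $\gamma(t)$ be the average of $\gamma^0$ over $[t+\frac13,t+\frac23]$. Then $\gamma(t)\ge\gamma^0(t+\frac13)$, $\|\gamma'\|\le1$, and $\gamma'$ is $6$-Lipschitz. Define
\[
 y(x)=\big(\gamma(h(x))-x-\zeta\mathbf 1\big)_+\qquad\text{and}\qquad\Psi(x)=1+h(x)-\tfrac12\|y(x)\|.
\]
The vector $y(x)$ stays away from zero. To see this, use $x+\zeta\mathbf 1\le x^\oplus+2\zeta\mathbf 1$, and then~\eqref{eq:h0} with $t=h(x)+\frac13\ge0$:
\[
 \|y(x)\|\ge\|(\gamma^0(t)-x^\oplus)_+\|-2\zeta\sqrt T\ge\frac{t-h^0(x^\oplus)}A-\frac1{12A}\ge\frac1{12A}.
\]
So the unit vector $e(x)=y(x)/\|y(x)\|$ is Lipschitz in $x$, the function $\Psi$ is $\mathrm C^1$, and
\[
 \nabla\Psi=\big(1-\tfrac12\ip e{\gamma'(h)}\big)\nabla h+\tfrac12e.
\]
All factors are bounded and Lipschitz with constants independent of $T$. Both summands are non-negative vectors. Hence $\frac12\le\|\nabla\Psi\|\le2A$. Following the gradient flow upward shows that $\sup\Psi=\infty$. Since $|h(0)|\le1/6$, we have $\|y(0)\|\le5/6$ and $\Psi(0)\ge0$. This proves (a).

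On $O_i$ we have $x_j^\oplus=0$ for $j>i$. So $h$ depends only on $x_1,\dots,x_i$, and $h\le t_i+\frac16$. Then $h+\frac23\le t_{i+1}$, since all $\ell_j\ge1$. For $j>i+1$ this gives $\gamma_j(h)=0$, hence $y_j=(-x_j-\zeta)_+=0$. This proves (b).
\end{proof}

\paragraph{The \PL{} function.}
Let $q(x,z)=z-\Psi(x)$. The function $q_+^2$ is \PL{}, but the local Lipschitz constant of its gradient can grow with $q$. We repair it where $q$ is large.

\begin{proposition}\label{prop:f0}
There are constants $L,M\ge1$ and a function $f_0\colon\R^T\times\R\to\R$ with an $L$-Lipschitz gradient such that
\[
 q_+^2\le f_0\le Mq_+^2,\qquad\partial_zf_0\ge2q_+,\qquad f_0=q_+^2\ \text{ on }\{q\le1\}.
\]
On $O_i\times\R$, the function $f_0$ depends only on $x_1,\dots,x_{i+1},z$.
\end{proposition}
\begin{proof}
For $w=(u,v,z)\in\R^{2T+1}$, let $\tilde q(w)=z-\Psi(|u|-|v|)$. This function is $\Lambda$-Lipschitz with $\Lambda=4A$. Let $\delta(w)$ be the distance from $w$ to $\Sigma=\{\tilde q\le0\}$, so that $\tilde q_+/\Lambda\le\delta\le\tilde q_+$. For $p\in\Sigma$ and $t\ge0$, the ball of radius $t/\Lambda$ around $p-te_z$ lies in $\Sigma$. It follows that
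\begin{equation}\label{eq:push}
 \delta(w+te_z)\ge\delta(w)+t/\Lambda\qquad\text{for all }w\notin\Sigma.
\end{equation}
Apply Lemma~\ref{lem:smooth}(a) with $\varphi=\delta^2$ and $k=1$. The result $\Phi=\varphi^\sharp$ is even in each $u_j$ and $v_j$, and has a $4$-Lipschitz gradient. It satisfies $\delta^2\le\Phi\le\max_{r\ge0}\{(\delta+r)^2-2r^2\}=2\delta^2$.

Suppose $\Phi(w)>0$, and let $w'$ attain the maximum defining $\Phi(w)$. Then $\delta(w')^2\ge\Phi(w)$. Use $w'+te_z$ as a competitor at $w+te_z$, apply~\eqref{eq:push}, and let $t\to0$. This gives
\[
 \partial_z\Phi(w)\ge2\sqrt{\Phi(w)}/\Lambda\ge2\tilde q_+(w)/\Lambda^2.
\]

Define $f_1(x,z)=4\Lambda^2\Phi(x^\oplus,x^\ominus,z)$. Its gradient is $32\Lambda^2$-Lipschitz by Lemma~\ref{lem:smooth}(b). Since $\|x^\oplus-x^\ominus-x\|\le\zeta\sqrt T$, the value $\tilde q(x^\oplus,x^\ominus,z)$ is within $1/12$ of $q(x,z)$. Hence, with $M=32\Lambda^2$,
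\[
 q^2\le f_1\le Mq^2\qquad\text{and}\qquad\partial_zf_1\ge2q\qquad\text{on }\{q\ge1\}.
\]
Fix a smooth non-decreasing $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Set
\[
 f_0=(1-\chi(q))\,q_+^2+\chi(q)f_1.
\]
The bounds on $f_0$ are immediate. So is the bound on $\partial_zf_0$, because the extra term $\chi'(q)(f_1-q_+^2)$ is non-negative.

On $\{q<3\}$, the functions $q_+^2$, $\chi(q)$ and $f_1$ and their gradients are bounded and locally Lipschitz, with constants independent of $T$. To bound $\nabla f_1$, use that $f_1$ is non-negative with a Lipschitz gradient, so that $\|\nabla f_1\|^2\le64\Lambda^2f_1$. On $\{q>2\}$ we have $f_0=f_1$. These two open sets cover the space, so $\nabla f_0$ is Lipschitz with a constant $L$. The last claim holds for $q$ and $f_1$, hence for $f_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $\kappa=LM$ and $s=L\varepsilon$. Let $T$ be the largest integer with $s(AT^{1/a}+2)\le1/8$. For a small enough constant $c_a$ and all $\varepsilon\le c_a$, we have $T\ge\max\{2,c_a\varepsilon^{-a}\}$ and $2\kappa\varepsilon\le1$. Note that $s\le1/24$. Define
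\[
 f(x,z)=\varepsilon s\,f_0(x/s,z/s)\qquad\text{and}\qquad g(x,z)=\psi(z).
\]
Below, $q$, $f_0$ and $\Psi$ are evaluated at the rescaled point.

We have $\nabla f=\varepsilon\nabla f_0$, which is $1$-Lipschitz in $(x,z)$. Also, $f\le\kappa\varepsilon^2q_+^2\le\frac\kappa4\|\nabla f\|^2$. So \aref{a:pl} holds with $R=\infty$ and $\cS=\{q\le0\}$. By Proposition~\ref{prop:height}(a), $\cS$ contains the origin and a point with $z=1$. Thus $F(0)=\varepsilon/2$ and $\min F=0$.

We have $\nabla F=\varepsilon(\nabla f_0-\alpha e_z)$ with $\alpha=-\psi'(z)$. We claim that
\begin{equation}\label{eq:slope}
 \|\nabla F\|^2\ge\tfrac16\varepsilon^2(q_+^2+\alpha^2)\qquad\text{everywhere}.
\end{equation}
If $q\ge1$, this follows from $\partial_zf_0-\alpha\ge2q-1\ge q\ge\alpha$. If $q<1$, then $\nabla F=\varepsilon(-2q_+\nabla\Psi,\ 2q_+-\alpha)$. Hence
\[
 \|\nabla F\|^2/\varepsilon^2\ge q_+^2+(2q_+-\alpha)^2\ge(3-2\sqrt2)(q_+^2+\alpha^2),
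\]
and $3-2\sqrt2>1/6$. This proves~\eqref{eq:slope}. On $\{F\le\varepsilon/2\}$ we have $\psi(z)=\alpha^2/2$, so $F\le\frac\varepsilon2(q_+^2+\alpha^2)$. With~\eqref{eq:slope}, this shows that $(f,g)$ is a test instance.

Now suppose $|x_T|<s\zeta$. By Proposition~\ref{prop:height}(b) and Lemma~\ref{lem:ruler}, $\Psi\le t_{T-1}+2\le1/(8s)$. If $z\le1/4$, then $\alpha\ge3/4$ and $F\ge9\varepsilon/32$. If $z>1/4$, then $q\ge1/(8s)\ge3$ and $F\ge\varepsilon/(64s)\ge3\varepsilon/8$. In both cases $F>\varepsilon/4$, and $\|\nabla F\|>\varepsilon/4$ by~\eqref{eq:slope}.

By Proposition~\ref{prop:f0}, $F$ satisfies the hypothesis of Lemma~\ref{lem:chain}(b) with $s\zeta$ in place of $\zeta$. Hence it also satisfies that of Lemma~\ref{lem:chain}(a). The lemma provides an instance on which the first $T$ queries fail, with probability at least $1/2$ in the randomized case.
\end{proof}

\subsection{The logarithm is necessary}

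\begin{proposition}\label{prop:log}
Let $\kappa\ge49$ and $\varepsilon\le(8\kappa)^{-4}$. For every deterministic first-order method, there is a test instance for $(\kappa,\varepsilon)$ with quadratic $f$ that it does not solve within $\frac1{16}\sqrt\kappa\log(1/\varepsilon)$ queries.
\end{proposition}
\begin{proof}
Let $T=\lceil\frac1{16}\sqrt\kappa\log(1/\varepsilon)\rceil$, $r=1-2/\sqrt\kappa$ and $r_0=\sqrt{1-r^2}$. Then $\kappa^{-1/4}\le r_0\le r$. On $\R^T$, define $g(x)=\psi(x_1)$ and $f(x)=\frac18\|Bx\|^2$, where
\[
 Bx=(x_2-r_0x_1,\ x_3-rx_2,\ \dots,\ x_T-rx_{T-1}).
\]
The $T-1$ singular values of $B$ lie in $[1-r,1+r]$. So the non-zero eigenvalues of $\nabla^2f$ lie in $[1/\kappa,1]$, and \aref{a:pl} holds. The set $\cS$ is spanned by $v=(1,r_0,r_0r,\dots,r_0r^{T-2})$. We have $\|v\|^2\le2$ and $F(v)=0$.

Let $\alpha=-\psi'(x_1)$. From $\ip{\nabla F}v=-\varepsilon\alpha$ we get $\varepsilon\alpha\le\sqrt2\|\nabla F\|$, and then $\|\nabla f\|\le(1+\sqrt2)\|\nabla F\|$. For $x_1\ge0$ it follows that
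\[
 F=f+\varepsilon\alpha^2/2\le(3\kappa+1/\varepsilon)\|\nabla F\|^2\le3\|\nabla F\|^2/\varepsilon.
\]
Thus $(f,g)$ is a test instance. Moreover, $\|\nabla F\|\le\varepsilon/4$ forces $\alpha<1$, hence $x_1>0$, hence $F\le\varepsilon/4$.

Lemma~\ref{lem:chain}(a) applies, with a dummy variable $z$. So it remains to exclude a point with $x_T=0$ and $F(x)\le\varepsilon/4$. Such a point has $x_1\ge1/4$. It lies within $\sqrt{2\kappa f(x)}\le\sqrt{\kappa\varepsilon}\le1/8$ of some multiple $tv$. The first coordinate gives $t\ge1/8$, and the last gives $tr_0r^{T-2}\le\sqrt{\kappa\varepsilon}$. Hence $r^{T-2}\le8\kappa^{3/4}\sqrt\varepsilon\le\varepsilon^{1/4}$. Since $r\ge e^{-4/\sqrt\kappa}$, this contradicts the choice of $T$.
\end{proof}

\subsection{Shortcomings of descent methods}\label{sec:descent}

The long steps of Section~\ref{sec:algo} can raise $F$ by an amount independent of $\varepsilon$, in order to lower it later by $O(\varepsilon)$. The usual safeguards forbid this, and that has a polynomial cost.

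\begin{proposition}\label{prop:descent}
\begin{enumerate}
\item[(a)] Let $p>1$ and $c_0>0$. Suppose $F(x_0)-\inf F\le\varepsilon\Delta$ and $F(x_j)-F(x_{j+1})\ge c_0\|x_{j+1}-x_j\|^p$ for all $j$. If $\|x_N-x_0\|\ge1$, then $N\ge(c_0/(\varepsilon\Delta))^{1/(p-1)}$.
\item[(b)] On $\R^2$, let $f(x)=\frac12(\|x\|-1)^2$, $g(x)=\ip{e_1}x$, $x_0=e_2$ and $\varepsilon\le1/16$. Suppose each segment $[x_j,x_{j+1}]$ lies in $\{F\le F(x_0)\}$. If $\|\nabla F(x_N)\|\le\varepsilon/2$, then $N\ge\varepsilon^{-1/4}/7$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) By H\"older's inequality, $c_0N^{1-p}\le c_0\sum_{j<N}\|x_{j+1}-x_j\|^p\le\varepsilon\Delta$.

(b) The sublevel set lies in the annulus $|\|x\|-1|\le2\sqrt\varepsilon$. Segments in this annulus have length at most $4\sqrt2\,\varepsilon^{1/4}$. The angular component of $\nabla F(x)$ has size $\varepsilon|\ip{e_2}x|/\|x\|$. So $x_N$ makes an angle of at least $\pi/3$ with $x_0$, and $\|x_N-x_0\|\ge\sqrt3/2$.
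\end{proof}

Part (a) applies with $p=2$ to gradient descent with step sizes at most $1$. It applies with $p=3$ to adaptive cubic regularization with a weight bounded below, as analyzed in~\cite[\S4.1]{rb}. The example in (b) satisfies \aref{a:pl}--\aref{a:hess} with $\kappa=1$, $R=1/2$ and $\beta=0$. So, for small $\varepsilon$, gradient descent with two step sizes handles it in $O(\log(1/\varepsilon))$ iterations.

\section{Conclusions and perspectives}

For unperturbed \PL{} functions, gradient descent converges linearly whether or not the set of minima is smooth. After a perturbation of size $\varepsilon$, uniform continuity of the Hessian separates a logarithmic cost from a polynomial one. Several questions remain open.
\begin{itemize}
\item Our bounds match for fixed $\eta$ and bounded $b$. We do not know the optimal joint dependence on $\eta$ and $b$, nor whether the factor $1/\sigma$ can be accelerated under a convexity assumption along $\cS$.
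\item The algorithm uses bounds on $\kappa$, $b$ and $\varepsilon$. An adaptive version would have to test for decrease over whole cycles rather than single steps.
\item Nested ravines $f_1+\varepsilon_1f_2+\varepsilon_1\varepsilon_2f_3+\cdots$ would be the curved, non-convex counterpart of the multiscale problems in~\cite{kelner}.
\item The long step multiplies gradient errors by $\tau/\varepsilon$. It is unclear how much of the speed-up survives with noisy gradients.
\end{itemize}

\end{document}
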